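\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\begin{center}
{\LARGE Computationally Efficient Learning with\\[2mm] Instance-Dependent Proper Partial Labels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
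\end{center}

\noindent{\bf Keywords:} Partial-label learning, estimation error bound, perceptron, statistical queries

\begin{abstract}
Partial labels are \emph{proper} if, given the instance, a candidate set is equally likely to be generated by each of its members. Wu, Lv, and Sugiyama proved an estimation error bound in this setting for an estimator whose weights use the true class posterior. The bound does not cover their algorithm, which estimates the weights by a nonconvex iteration. We give an algorithm that learns the weights by solving only convex quadratic problems, when the posterior is an unknown softmax-linear function of $d$ features. The generation model is unknown and may vary arbitrarily with the instance, provided that it is $\kappa$-informative. For any classifier class and any bounded Lipschitz loss with $K$ classes, we recover the oracle bound up to $O(\sqrt{Kd/(\kappa n)})$ and a remainder of order $1/n$. The first term is minimax optimal, with no logarithmic loss. The coefficient of the remainder is quasi-polynomial in the problem parameters, and polynomial when either the weight norm or the conditioning is bounded. We prove a statistical query lower bound of the same quasi-polynomial form. The hard instance also gives a spurious local minimum for the earlier algorithm.
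\end{abstract}

\section{Introduction}
In \emph{partial-label learning} (PL), the learner sees each instance together with a set of labels that contains the correct one \citep{cour2011,liu2014}. Risk-consistent methods were first derived for specific generation models of this set \citep{ishida2019,feng2020a,feng2020b}. \citet{wu2021} unified these models through the notion of \emph{properness}, which also lets the generation model depend on the instance.

There are two kinds of guarantees for such problems. The first is statistical. Theorem~4 of \citet{wu2021} bounds the estimation error of a weighted empirical risk minimizer for every proper problem. Its weights, however, are functions of the unknown class posterior. One could estimate the posterior by a global maximizer of the likelihood, but the likelihood is not concave even for a linear model.

The second kind is computational. \citet{fotakis2021} gave polynomial-time algorithms, including one for multi-class logistic regression. They pool examples with different inputs, so they need the generation model to be independent of the instance. This leaves open whether the instance-dependent problems that properness admits can be solved efficiently.

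We answer this question for softmax-linear posteriors with weight norm at most $B$ and class probabilities at least $\tau$. Our contributions are as follows:
\begin{itemize}
\item We give a perceptron-type algorithm that converges globally to the posterior under every $\kappa$-informative proper generation model. It needs no initial estimate and no distributional assumption on the inputs (Theorem~\ref{thm:online}).
\item We remove the posterior oracle from the bound of \citet{wu2021}, computing the weights in time polynomial in the size of the data (Theorem~\ref{thm:main}). The cost is $O(\sqrt{Kd/(\kappa n)})$, which is optimal (Theorem~\ref{thm:minimax}), plus $\tilde O(\Lambda d^2/n)$, where $\Lambda=(2+B)^{O(\log(1/(\tau\kappa)))}$.
\item We show that statistical query algorithms have worst-case complexity $B^{\Omega(\log(1/(\tau\kappa)))}$ (Theorem~\ref{thm:sq}), and that the objective of the progressive algorithm can have a spurious strict local minimum (Proposition~\ref{prop:trap}).
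\end{itemize}

\section{Preliminaries}
This section fixes the notation and describes the closest earlier results.

\subsection{Ordinary Multi-class Classification}
Let $(\x,y)$ be a random pair in $\mathcal X\times[K]$, where $K\ge3$, and let $\eta_j(\x)=p(y=j|\x)$. The risk of $f:\mathcal X\to\R^K$ is $R(f)=\E\,\Loss(f(\x),y)$. The loss takes values in $[0,M]$ and is $\rho$-Lipschitz in its first argument for the Euclidean norm. Let $f^*$ minimize $R$ over $\F=\oplus_{j\in[K]}\F_j$, and let $\mathfrak R_n(\F_j)$ be the Rademacher complexity of $\F_j$. As usual, we assume that minimizers exist and that suprema are measurable.

For $v\in\R^K$ and $s\subseteq[K]$, write $v(s)=\sum_{j\in s}v_j$ and $\osc(v)=\max_jv_j-\min_jv_j$. The centered logits of a positive probability vector $q$ are $\clr(q)_j=\log q_j-\frac1K\sum_k\log q_k$. The letter $c$ denotes absolute constants. Running times count real arithmetic operations and calls to an exact solver for convex quadratic minimization over a polyhedron or an ellipsoid.

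\subsection{Partial-Label Learning}
The learner observes $(\x,s)$, where $\emptyset\ne s\subsetneq[K]$. The problem is \emph{proper} \citep{wu2021} if $p(s|\x,y)=C(\x,s)\ind\{y\in s\}$ for some function $C$. In statistics this is called coarsening at random \citep{heitjan1991}. Since $\sum_{s\ni j}C(\x,s)=1$ for each $j$, we have
\begin{equation}\label{eq:basic}
p(s|\x)=C(\x,s)\,\eta(s),\qquad \sum_sC(\x,s)\,v(s)=\sum_jv_j\quad(v\in\R^K).
\end{equation}
Here and below we drop the argument $\x$ of $\eta$ when it is clear. Define
\[
r_j(q,s)=\frac{q_j\ind\{j\in s\}}{q(s)}.
\]
By Bayes' rule, $r(\eta(\x),s)$ is the conditional law of $y$ given $(\x,s)$.

\subsection{Related Work}
\paragraph{Learning with Proper Partial Labels.}
For a posterior estimate $q(\cdot)$, let
\begin{equation}\label{eq:emp}
\hat R_q(f)=\frac1n\sum_{i=1}^n\sum_{j\in s_i}r_j(q(\x_i),s_i)\,\Loss(f(\x_i),j).
\end{equation}
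\citet[Theorem~4]{wu2021} showed that, with probability at least $1-\delta$, the minimizer of $\hat R_\eta$ over $\F$ has estimation error at most
\begin{equation}\label{eq:oracle}
\varepsilon_{\rm or}(n,\delta)=4\sqrt2\,\rho\sum_{j=1}^K\mathfrak R_n(\F_j)+2M\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
Their implementation, like those of \citet{lv2020} and \citet{feng2020b}, substitutes the current softmax output for $\eta$ and takes gradient steps. We call it the \emph{progressive algorithm}.

\paragraph{Learning from Coarse Labels.}
In the model of \citet{fotakis2021}, a partition of $[K]$ is drawn independently of $(\x,y)$, and the block containing $y$ is revealed. If this preserves a fraction $\alpha$ of total variation distance, they estimate any bounded expectation over $(\x,y)$ to accuracy $\epsilon$ from $\tilde O(K^4/(\alpha^2\epsilon^3))$ examples in polynomial time. They need no model for the posterior, but they exclude instance dependence.

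\paragraph{Hardness of Partial-Label Learning.}
\citet[Theorem~E.2]{diakonikolas2025} proved a statistical query lower bound for linear classifiers whose partial labels follow a class-dependent confusion matrix. Our lower bound concerns proper generation models that identify the posterior at every input, and its source of difficulty is instance dependence.

\section{Method}
We first state our assumptions. We then construct a globally convergent estimator of the posterior, refine it, and derive the estimation error bound.

\subsection{Informative Proper Partial Labels}
Properness alone does not identify the posterior. For example, two labels may always appear together. The next condition quantifies identifiability.

\begin{definition}
Let $\kappa\in(0,1]$. A proper generation model is \emph{$\kappa$-informative} if
\begin{equation}\label{eq:inf}
\sum_sC(\x,s)\frac{v(s)^2}{q(s)}\ge\kappa\|v\|_1^2
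\end{equation}
for all $\x$, all positive probability vectors $q$, and all $v\in\R^K$ with $\sum_jv_j=0$.
\end{definition}

\begin{proposition}\label{prop:ex}
At a given $\x$, inequality \eqref{eq:inf} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $C(\x,\{j\})\ge\kappa$ for all $j$;
\item[(ii)] $\sum_sC(\x,s)|v(s)|\ge\sqrt\kappa\,\|v\|_1$ whenever $\sum_jv_j=0$;
\item[(iii)] $C(\x,s)=Q_{|s|}(\x)/\binom{K-1}{|s|-1}$ and $\kappa\le(K-\E[|s|\mid\x])/(K(K-1))$.
\end{enumerate}
\end{proposition}

All proofs are in Appendix~\ref{app}. Case (ii) is the condition of \citet{fotakis2021}, imposed at each input separately. Case (iii) covers the models of \citet{ishida2019} and \citet{feng2020a,feng2020b}. We place no regularity condition on the dependence of $C$ on $\x$.

In place of access to the posterior, we assume a model for it.

\begin{definition}
Let $\phi:\mathcal X\to\R^d$ be a known feature map with $\|\phi(\x)\|_2\le1$. A PL problem is \emph{$(B,\tau,\kappa)$-regular} if it is proper and $\kappa$-informative, and
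\[
\eta(\x)=\sm(W^*\phi(\x)),\qquad \min_j\eta_j(\x)\ge\tau\qquad\text{for all }\x,
\]
where the rows $w_j^*$ of the unknown matrix $W^*$ sum to zero and have norm at most $B$.
\end{definition}

The zero sum is a normalization, and $\tau=e^{-2B}/K$ is always admissible. The model need not be related to $\F$. The learner knows $B,\tau,\kappa$. We write $\Lambda$ for a quantity of the form
\begin{equation}\label{eq:Lambda}
\Lambda=(2+B)^{c\log(1/(\tau\kappa))}=(\tau\kappa)^{-c\log(2+B)},
\end{equation}
where $c$ may change between occurrences. Thus $\Lambda$ is polynomial in $B$ for fixed $\tau,\kappa$, and polynomial in $1/\tau$ and $1/\kappa$ for fixed $B$. Since $K\le1/\tau$, it absorbs every fixed polynomial in $B,K,1/\tau,1/\kappa$.

\subsection{Globally Convergent Posterior Estimation}
\paragraph{Scale Invariance.}
Define $z(q,s)\in\R^K$ by $z_j(q,s)=\ind\{j\in s\}/q(s)-1$, and put $v=\eta-q$. By \eqref{eq:basic},
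\begin{equation}\label{eq:meanz}
\E[z_j(q,s)\mid\x]=\sum_{s\ni j}C(\x,s)\frac{v(s)}{q(s)}.
\end{equation}
The definition of $z$ gives the first identity below, and \eqref{eq:meanz} then gives the second:
\begin{equation}\label{eq:key}
\langle q,z(q,s)\rangle=0,\qquad
\E[\langle\eta,z(q,s)\rangle\mid\x]=\sum_sC(\x,s)\frac{v(s)^2}{q(s)}\ge\kappa\|\eta-q\|_1^2.
\end{equation}
These are the two facts needed for the perceptron argument of \citet{novikoff1962}. Both signs are preserved when $q$ or $\eta$ in the inner product is multiplied by a positive function of $\x$. It therefore suffices to represent the \emph{numerators} of the softmax linearly. As in regret matching \citep{hart2000}, we predict by normalizing the current state.

\paragraph{Perceptron Cascade.}
We represent the numerators with a polynomial kernel, a device used for other link functions by \citet{shalev2011} and \citet{goel2019}. A single polynomial approximation would need a degree that grows with the desired accuracy. To avoid this, we run several perceptrons, each expanding the exponential around the prediction of the previous one. The approximation error is then proportional to the previous error.

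Set $b=\log(3/\tau)$ and $m=\lceil\log_2(2e^{10b}/\kappa)\rceil$, and define
\[
\mathcal K=\Big\{u\in[0,\infty)^K:\ u_j\ge e^{-b}\sum_ku_k\text{ for all }j\Big\},\qquad
\mathcal H=\bigoplus_{j=1}^K\bigoplus_{k=0}^m(\R^{d+1})^{\otimes k}.
\]
For a probability vector $q\in\mathcal K$, define the linear map $\Psi(\x,q):\mathcal H\to\R^K$ by
\[
(\Psi(\x,q)U)_j=q_j\sum_{k=0}^m\langle U_{jk},\psi_j^{\otimes k}\rangle,\qquad
\psi_j=\tfrac12\big(\phi(\x),\,-\clr(q)_j/b\big).
\]

\begin{algorithm}[ht]
\caption{Perceptron cascade, for at most $n$ rounds}\label{alg:cascade}
\begin{algorithmic}[1]
\State Set $L=\lceil\log_3(n+1)\rceil$ and $U^1=\dots=U^L=0\in\mathcal H$.
\For{$t=1,2,\dots$}
\State Receive $\x_t$, and let $q_t^0$ be uniform.
\For{$l=1,\dots,L$}
\State Set $\Psi_t^l=\Psi(\x_t,q_t^{l-1})$.
\State Replace $U^l$ by its projection onto the cone $\{U:\Psi_t^lU\in\mathcal K\}$.
\State Set $q_t^l=\Psi_t^lU^l/\|\Psi_t^lU^l\|_1$, or the uniform vector if $\Psi_t^lU^l=0$.
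\EndFor
\State Predict $q_t=q_t^L$ and receive $s_t$.
\State For every $l$, add $(\Psi_t^l)^\top z(q_t^l,s_t)$ to $U^l$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cascade} never forms a tensor. Each state has the form $\sum_t(\Psi_t^l)^\top a_t$ with $a_t\in\R^K$, and $\Psi(\x,q)\Psi(\x',q')^\top$ is diagonal with entries $q_jq_j'\sum_{k\le m}\langle\psi_j,\psi_j'\rangle^k$. Each projection is a convex quadratic program in $K$ variables.

\begin{theorem}\label{thm:online}
Run Algorithm~\ref{alg:cascade} for $N\le n$ rounds on a $(B,\tau,\kappa)$-regular problem. The inputs may be chosen adaptively, provided that $s_t$ has law $p(s|\x_t)$ given $\x_t$ and the past. For every $\ell\ge1$, with probability at least $1-e^{-\ell}$,
\[
\sum_{t=1}^N\|q_t-\eta(\x_t)\|_1^2\le\Lambda\sqrt{N\ell}.
\]
\end{theorem}

The dimension does not appear, and the proof also applies when $\phi$ takes values in a Hilbert space. This gives the rate $n^{-1/2}$ for the excess cross-entropy risk of kernel models.

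\begin{corollary}\label{cor:kernel}
Given $n$ independent examples, let $q_t(\x)$ be the prediction that round $t$ would make at $\x$, and let $\bar q=\frac1n\sum_tq_t$. Then $\E\KL(\eta(\x)\|\bar q(\x))\le\Lambda/\sqrt n$, where the expectation is over both $\x$ and the sample.
\end{corollary}

\subsection{Risk-Consistent Algorithm}
\paragraph{Refinement.}
Algorithm~\ref{alg:main} uses the cascade to find an ellipsoid $\mathcal E$ containing $W^*$ and a large set $G$ of inputs on which all matrices in $\mathcal E$ nearly agree. This step combines selective sampling \citep{cesa2009} with an online-to-confidence-set conversion \citep{abbasi2012}. The algorithm then takes least squares steps inside $\mathcal E$. These are a constrained form of the scoring iteration of \citet{berndt1974}.

The parameters are
\begin{equation}\label{eq:par}
\ell=\log\frac4\delta,\qquad \xi=\frac{\tau\sqrt\kappa}{10},\qquad H=\frac{\Lambda_1^2d\ell}{\xi^4},\qquad\theta=\frac1{64H\log(eH)},
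\end{equation}
where $\Lambda_1$ is \eqref{eq:Lambda} with a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{Posterior estimation from $n\ge4$ examples}\label{alg:main}
\begin{algorithmic}[1]
\State Set $V=I_d$.
\For{$t=1,\dots,\lfloor n/2\rfloor$}
\If{$\phi(\x_t)^\top V^{-1}\phi(\x_t)>\theta$}
\State Select $t$: pass $(\x_t,s_t)$ to Algorithm~\ref{alg:cascade} and record its prediction $q_t$.
\State Add $\phi(\x_t)\phi(\x_t)^\top$ to $V$.
\EndIf
\EndFor
\State Set $W_0=\sum_{t\text{ selected}}\clr(q_t)\phi(\x_t)^\top V^{-1}$.
\State Set $G=\{\x:\phi(\x)^\top V^{-1}\phi(\x)\le\theta\}$ and $\mathcal E=\{W:\|(W-W_0)V^{1/2}\|_{\rm F}^2\le\xi^2/\theta\}$.
\For{$k=0,\dots,k_0$, where $k_0=\lfloor\log_2(n/4)\rfloor$,}
\State Take $2^k$ unused examples, put $q_i=\sm(W_k\phi(\x_i))$, and choose
\[
W_{k+1}\in\arg\min_{W\in\mathcal E}\sum_{i:\,\x_i\in G}\big(1-\langle r(q_i,s_i)-q_i,\,(W-W_k)\phi(\x_i)\rangle\big)^2.
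\]
\EndFor
\State Output $\hat\eta(\x)=\sm(W_{k_0+1}\phi(\x))$ on $G$, and the uniform vector outside $G$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:post}
Consider a $(B,\tau,\kappa)$-regular problem and $\delta\in(0,1)$, and put $N_\star=\Lambda d^2\ell\log^2(ed\ell)$. Algorithm~\ref{alg:main} runs in time polynomial in $n,d,K$, and $\log(1/(\tau\kappa))$. With probability at least $1-\delta$,
\[
\E_{\x}\|\hat\eta(\x)-\eta(\x)\|_1\le c\sqrt{\frac{Kd+\ell}{\kappa n}}+\frac{N_\star}n,
\qquad
\E_{\x}\KL(\eta(\x)\|\hat\eta(\x))\le\frac{N_\star}n.
\]
\end{theorem}

In particular, $\hat\eta$ itself has excess cross-entropy risk of order $1/n$.

\paragraph{Estimation Error Bound.}
Finally, we insert $\hat\eta$ into \eqref{eq:emp}. The weights are now fixed, so one weighted supervised problem remains. It is convex whenever its fully labeled counterpart is. The following is our main result.

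\begin{theorem}\label{thm:main}
For a $(B,\tau,\kappa)$-regular problem, compute $\hat\eta$ from $n$ examples by Algorithm~\ref{alg:main}, and let $\hat f$ minimize $\hat R_{\hat\eta}$ over $\F$ on $n$ further examples. With probability at least $1-2\delta$,
\[
R(\hat f)-R(f^*)\le\varepsilon_{\rm or}(n,\delta)+cM\sqrt{\frac{Kd+\log(4/\delta)}{\kappa n}}+\frac{2MN_\star}n .
\]
\end{theorem}

The first term is exactly the oracle bound \eqref{eq:oracle}, and the constant in the second does not depend on $B$ or $\tau$. Hence $O(M^2(Kd+\ell)/(\kappa\epsilon^2)+MN_\star/\epsilon)$ examples suffice to come within $\epsilon$ of the oracle bound.

\section{Lower Bounds}
We now examine the two additional terms of Theorem~\ref{thm:main}.

\paragraph{Statistical Cost.}
The leading additional term cannot be reduced, even with unlimited computation and a known generation model.

\begin{theorem}\label{thm:minimax}
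Let $K\ge3$, $d\ge1$, $B>0$, $\kappa\in(0,1]$, and $n\ge(Kd/\kappa)\max\{1,d/B^2\}$. There are a feature map, a generation model, a loss, and a class with $\rho\sum_j\mathfrak R_n(\F_j)\le MK\sqrt{d/n}$ for which the following holds. For every learner using $n$ examples, on some $(B,1/(2K),\kappa)$-regular problem,
\[
P\left(R(\hat f)-R(f^*)\ge\frac M{56}\sqrt{\frac{Kd}{\kappa n}}\right)\ge\frac17.
\]
\end{theorem}

Thus, for $\kappa\le1/K$ and fixed small $\delta$, the whole $n^{-1/2}$ part of Theorem~\ref{thm:main} is tight up to an absolute constant. When $K\kappa$ is sufficiently small, no learner without the oracle attains \eqref{eq:oracle}.

\paragraph{Computational Cost.}
A \emph{statistical query} (SQ) algorithm \citep{kearns1998} adaptively chooses functions of $(\x,s)$ with values in $[-1,1]$. It receives their expectations up to an adversarial error of at most $\upsilon$, the \emph{tolerance}.

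\begin{theorem}\label{thm:sq}
Let $k\ge6$ be even and $d\ge k^2$, and set $B=d$, $\tau=2^{-4k}$, and $\kappa=2^{-6k}$. There are a family of $(B,\tau,\kappa)$-regular problems, a loss with $M,\rho\le1$, and a class with $|\F|=d$ for which the following holds. If an SQ algorithm with $Q$ queries of tolerance $\upsilon$ achieves $R(\hat f)-R(f^*)\le1/8$ with probability at least $2/3$ on every problem of the family, then
\[
\frac Q\upsilon\ge\frac14d^{k/8}=\frac14B^{\log_2(1/(\tau\kappa))/80}.
\]
The output $\hat f$ need not belong to $\F$.
\end{theorem}

This lower bound has the form \eqref{eq:Lambda}, up to the constant in the exponent. It applies to SQ algorithms, and we do not claim it for all algorithms.

\paragraph{The Progressive Algorithm.}
Take the linear model $f=W\phi$ and the cross-entropy loss. When the weights in \eqref{eq:emp} are frozen at the current output $q$, the gradient at an example is $(q-r(q,s))\phi(\x)^\top$. The population version of the progressive algorithm is therefore gradient descent on
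\[
\Phi(W)=-\E\,\lambda_s(W\phi(\x)),\qquad \lambda_s(g)=\log\sum_{j\in s}e^{g_j}-\log\sum_{j=1}^Ke^{g_j}.
\]

\begin{proposition}\label{prop:trap}
For every problem in the family of Theorem~\ref{thm:sq}, the point $W=0$ is a strict local minimum of $\Phi$ among matrices whose rows sum to zero. Its cross-entropy risk exceeds that of $W^*$ by more than $k/8$.
\end{proposition}

\section*{Conclusions}
For softmax-linear posteriors and informative proper partial labels, the oracle in the estimation error bound can be replaced by a sequence of convex computations, however the generation model depends on the instance. The leading additional error is optimal. The remainder can be large, and the SQ lower bound is evidence that its quasi-polynomial coefficient is inherent. We have not optimized its dependence on $d$, and our guarantees do not cover learning the feature map itself.

\appendix
\section*{Appendix}
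\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:ex}}
In case (i), the left side of \eqref{eq:inf} is at least $\kappa\sum_jv_j^2/q_j\ge\kappa\|v\|_1^2$. Case (ii) follows from the Cauchy--Schwarz inequality and $\sum_sC(\x,s)q(s)=1$. In case (iii), expanding the square and using $\sum_jv_j=0$ gives $\sum_{|s|=k}v(s)^2=\binom{K-2}{k-1}\|v\|_2^2$. Since $q(s)\le1$, the left side of \eqref{eq:inf} is at least $\sum_kQ_k(\x)\frac{K-k}{K-1}\|v\|_2^2$. Finally, $Q_k(\x)=P(|s|=k\mid\x)$ and $\|v\|_2^2\ge\|v\|_1^2/K$.

\subsection{Proof of Theorem~\ref{thm:online}}
The vectors $\eta(\x_t)$ and $q_t^l$ have all entries at least $e^{-b}$. Any two such probability vectors satisfy
\begin{equation}\label{eq:clr}
\|\clr(q)\|_\infty\le b,\qquad\|\clr(q)-\clr(q')\|_\infty\le2e^b\|q-q'\|_\infty\le e^b\|q-q'\|_1.
\end{equation}
In particular, $\|\psi_j\|_2^2\le1/2$, so $\|\Psi_t^l\|_{\rm op}^2\le2$. Also $\|z(q_t^l,s)\|_\infty\le e^b$.

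Define $U^*\in\mathcal H$ by $U^*_{jk}=(2w_j^*,2b)^{\otimes k}/k!$. Since $b\ge1$, we have $B+b\le(1+B)b$, and hence
\begin{equation}\label{eq:norm}
\|U^*\|\le\sqrt K\sum_{k=0}^m\frac{(2(B+b))^k}{k!}\le\sqrt K(1+B)^me^{2b}\le\Lambda.
\end{equation}

\begin{lemma}\label{lem:rep}
Let $q\in\mathcal K$ be a probability vector and let $\eta=\eta(\x)$. Then $\Psi(\x,q)U^*\in\mathcal K$, and
\[
\Psi(\x,q)U^*=Z(\eta+\zeta),\qquad e^{-b}\le Z\le e^b,\qquad\|\zeta\|_1\le\tfrac12\kappa e^{-3b}\|\eta-q\|_1\le\tfrac12.
\]
\end{lemma}
\begin{proof}
Let $h=\clr(\eta)-\clr(q)$. Since $\clr(\eta)=W^*\phi(\x)$, we have $(\Psi(\x,q)U^*)_j=q_j\sum_{k\le m}h_j^k/k!$. Moreover, $q_je^{h_j}=Z\eta_j$, where $\log Z=\frac1K\sum_k\log(q_k/\eta_k)\in[-b,b]$. This defines $\zeta$. Taylor's theorem, $|h_j|\le2b$, and $(4b)^m/m!\le e^{4b}$ give
\[
\frac{|\zeta_j|}{\eta_j}=\Big|e^{-h_j}\sum_{k\le m}\frac{h_j^k}{k!}-1\Big|\le e^{2b}\frac{(2b)^m}{m!}|h_j|\le e^{6b}2^{-m}|h_j|.
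\]
By \eqref{eq:clr} and the choice of $m$, the last expression is at most $\frac12\kappa e^{-3b}\|\eta-q\|_1\le\frac12$. This proves the bound on $\|\zeta\|_1$. It also shows that the entries of $\eta+\zeta$ are at least $\tau/2$ and sum to at most $3/2$, so $\eta+\zeta\in\mathcal K$.
\end{proof}

Write $z_t^l=z(q_t^l,s_t)$ and $\Gamma_t^l=\langle\Psi_t^lU^*,z_t^l\rangle$.

\begin{lemma}\label{lem:perc}
For every $l$ and every data sequence, $\sum_{t\le N}\Gamma_t^l\le\|U^*\|e^b\sqrt{2KN}$.
\end{lemma}
\begin{proof}
Projection onto a closed convex cone does not increase the norm, and it does not decrease the inner product with any element of the cone. By Lemma~\ref{lem:rep}, $U^*$ belongs to every cone used by the algorithm. After the projection, $\Psi_t^lU^l$ is a multiple of $q_t^l$, so $U^l$ is orthogonal to $(\Psi_t^l)^\top z_t^l$ by \eqref{eq:key}. Thus round $t$ increases $\|U^l\|^2$ by at most $2Ke^{2b}$, and it increases $\langle U^*,U^l\rangle$ by at least $\Gamma_t^l$. Sum over $t$ and apply the Cauchy--Schwarz inequality.
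\end{proof}

Let $\E_t$ denote expectation given $\x_t$ and the past. This conditioning fixes all $q_t^l$. Put $a_{t,l}=\|\eta(\x_t)-q_t^l\|_1$. By \eqref{eq:meanz}, $\|\E_tz_t^l\|_\infty\le e^ba_{t,l}$. Lemma~\ref{lem:rep} with $q=q_t^{l-1}$ and \eqref{eq:key} now give
\[
\E_t\Gamma_t^l\ge\kappa e^{-b}\big(a_{t,l}^2-\tfrac12a_{t,l}a_{t,l-1}\big)\ge\tfrac34\kappa e^{-b}\big(a_{t,l}^2-\tfrac13a_{t,l-1}^2\big).
\]
For $\Gamma_t=\sum_{l=1}^L3^{l-L}\Gamma_t^l$, the right sides telescope, and $a_{t,0}\le2$ yields
\[
\E_t\Gamma_t\ge\tfrac34\kappa e^{-b}\big(a_{t,L}^2-4\cdot3^{-L}\big).
\]
We have $|\Gamma_t^l|\le\frac32e^{2b}$, so $|\Gamma_t|\le3e^{2b}$. By the Azuma--Hoeffding inequality and Lemma~\ref{lem:perc}, with probability at least $1-e^{-\ell}$,
\[
\sum_{t\le N}\E_t\Gamma_t\le\tfrac32\|U^*\|e^b\sqrt{2KN}+3e^{2b}\sqrt{2N\ell}.
\]
The theorem follows from the last two displays, \eqref{eq:norm}, and $N3^{-L}\le1$.

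\subsection{Proof of Corollary~\ref{cor:kernel}}
The input $\x_t$ is independent of the function $q_t(\cdot)$. Integrating the tail bound of Theorem~\ref{thm:online} therefore gives $\sum_t\E\|q_t(\x)-\eta(\x)\|_1^2\le\Lambda\sqrt n$. Now use $\KL(\eta\|q)\le\sum_j(\eta_j-q_j)^2/q_j\le e^b\|\eta-q\|_1^2$ and convexity in $q$.

\subsection{Proof of Theorem~\ref{thm:post}}
The algorithm uses at most $n/2+2^{k_0+1}\le n$ examples. Its running time follows from the kernel form of Algorithm~\ref{alg:cascade} and $m=O(\log(1/(\tau\kappa)))$. For the error bounds we need three lemmas.

\begin{lemma}\label{lem:loc}
Let $N_0=(4d/\theta)\log(4d/\theta)$. Then $N_0\le\Lambda d^2\ell\log^2(ed\ell)$. With probability at least $1-2e^{-\ell}$, both $W^*\in\mathcal E$ and $P(\x\notin G)\le2(N_0+\ell)/\lfloor n/2\rfloor$ hold.
\end{lemma}
\begin{proof}
Since $d\le H$, we have $\log(4d/\theta)\le\log(256H^3)\le6\log(eH)$. Together with \eqref{eq:par}, this proves the bound on $N_0$.

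Let $N$ be the number of selected examples. Each selection multiplies $\det V$ by at least $1+\theta$, while $\det V\le(1+N)^d$. With $a=2d/\theta\ge2$, it follows that
\[
N\le a\log(1+N)\le a\log(2a)+(1+N)/2-a.
\]
Hence $N\le2a\log(2a)=N_0$.

Selection depends only on the inputs, so we may condition on them and apply Theorem~\ref{thm:online} to the selected examples. With $\epsilon_t=\clr(q_t)-W^*\phi(\x_t)$,
\[
(W_0-W^*)V=\sum_{t\text{ selected}}\epsilon_t\phi(\x_t)^\top-W^*.
\]
The matrix with rows $\phi(\x_t)^\top V^{-1/2}$, over selected $t$, has operator norm at most one, and so does $V^{-1/2}$. By \eqref{eq:clr}, with probability at least $1-e^{-\ell}$,
\[
\|(W_0-W^*)V^{1/2}\|_{\rm F}^2\le2KB^2+2Ke^{2b}\sum_{t\text{ selected}}\|q_t-\eta(\x_t)\|_1^2\le\Lambda_1\sqrt{N_0\ell}.
\]
This inequality fixes the constant in $\Lambda_1$, independently of $\theta$. By \eqref{eq:par},
\[
\big(\theta\Lambda_1\sqrt{N_0\ell}\big)^2=4\xi^4H\theta\log(4d/\theta)\le\xi^4,
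\]
so $W^*\in\mathcal E$.

Finally, let $I_t$ indicate selection at time $t$, and let $\mu_t$ be its conditional mean given the past. Since $V$ only increases, $\mu_t\ge P(\x\notin G)$. The conditional mean of $e^{-I_t}$ is at most $e^{-\mu_t/2}$, so $\E\exp(\sum_t(\mu_t/2-I_t))\le1$. By Markov's inequality, $\sum_t\mu_t\le2(N_0+\ell)$ with probability at least $1-e^{-\ell}$.
\end{proof}

The next lemma is a standard localization argument \citep{bartlett2005}. From here to the end of this subsection, $\|\cdot\|$ denotes the $L_2(P)$ norm, and $P_N$ is the empirical measure of $N$ independent examples.

\begin{lemma}\label{lem:ls}
Let $\mathcal V$ be a compact convex set of $[-1,1]$-valued functions in a linear space of dimension at most $D$. Let $\hat\varphi$ and $\bar\varphi$ minimize $P_N(1-\varphi)^2$ and $P(1-\varphi)^2$ over $\mathcal V$. For $t\ge1$, with probability at least $1-e^{-t}$, we have $\|\hat\varphi-\bar\varphi\|\le c\sqrt{(D+t)/N}$.
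\end{lemma}
\begin{proof}
Put $g_\varphi=(1-\varphi)^2-(1-\bar\varphi)^2$. Then $|g_\varphi|\le4|\varphi-\bar\varphi|$, and convexity of $\mathcal V$ gives $Pg_\varphi\ge\|\varphi-\bar\varphi\|^2$. Let $S_a$ be the supremum of $|(P-P_N)g_\varphi|$ over $\varphi\in\mathcal V$ with $\|\varphi-\bar\varphi\|\le a$. Symmetrization, scalar contraction, and expansion in an orthonormal basis give $\E S_a\le ca\sqrt{D/N}$.

These $g_\varphi$ are bounded by $8$ and have variance at most $16a^2$. Talagrand's inequality \citep{bousquet2002} therefore gives $S_a\le c(\E S_a+a\sqrt{t/N}+t/N)$ with probability at least $1-e^{-t}$. Take $a$ to be a large constant multiple of $\sqrt{(D+t)/N}$, so that $S_a<a^2$ on this event. Suppose that $\|\hat\varphi-\bar\varphi\|>a$, and let $\varphi$ be the point at distance $a$ from $\bar\varphi$ on the segment to $\hat\varphi$. Then $P_Ng_\varphi\le0$ by convexity, while $Pg_\varphi\ge a^2$. This contradicts $S_a<a^2$.
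\end{proof}

We now condition on the first $\lfloor n/2\rfloor$ examples and assume the event of Lemma~\ref{lem:loc}. For $\x\in G$ and $W,W'\in\mathcal E$, the Cauchy--Schwarz inequality gives $\|(W-W')\phi(\x)\|_2\le2\xi$, and hence
\begin{equation}\label{eq:osc}
\osc((W-W')\phi(\x))\le4\xi\le1.
\end{equation}
With $q=\sm(g)$, the gradient of $\lambda_s$ is $r(q,s)-q$, and its Hessian is a difference of two covariance forms. Thus
\begin{equation}\label{eq:der}
|\langle\nabla\lambda_s(g),h\rangle|\le\osc(h),\qquad|h^\top\nabla^2\lambda_s(g)h'|\le\tfrac12\osc(h)\osc(h').
\end{equation}
We will also use the identity
\begin{equation}\label{eq:score}
\langle\nabla\lambda_s(g),h\rangle=\frac{v(s)}{q(s)},\qquad\text{where }v_j=q_j(h_j-\langle q,h\rangle)\text{ and }\sum_jv_j=0.
\end{equation}
For $\Delta\in\R^{K\times d}$, define
\[
(J_W\Delta)(\x,s)=\ind_G(\x)\langle\nabla\lambda_s(W\phi(\x)),\Delta\phi(\x)\rangle,\qquad\|\Delta\|_*=\|J_{W^*}\Delta\|.
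\]
Take $q=\eta$ and $h=\Delta\phi(\x)$ in \eqref{eq:score}. Then $\|v\|_1\ge\tau\osc(h)$, so \eqref{eq:basic} and \eqref{eq:inf} give
\begin{equation}\label{eq:fisher}
\|\Delta\|_*^2\ge\kappa\,\E\big[\ind_G\|v\|_1^2\big]\ge\kappa\tau^2\,\E\big[\ind_G\osc(\Delta\phi)^2\big].
\end{equation}

\begin{lemma}\label{lem:step}
Fix $W\in\mathcal E$, and let $W^+$ result from one least squares step at $W$ with $N$ fresh examples. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|W^+-W^*\|_*\le\tfrac12\|W-W^*\|_*+c\sqrt{(Kd+t)/N}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:osc} and \eqref{eq:der}, $|J_W\Delta-J_{W^*}\Delta|\le2\xi\ind_G\osc(\Delta\phi)$. By \eqref{eq:fisher} and the choice of $\xi$,
\begin{equation}\label{eq:equiv}
\|J_W\Delta\|\ge\tfrac45\|\Delta\|_*\qquad\text{for all }\Delta.
\end{equation}
Let $q=\sm(W\phi(\x))$ and $\varphi_0=\ind_G\cdot(1-q(s)/\eta(s))$. For $\varphi=J_W\Delta$, equations \eqref{eq:score} and \eqref{eq:basic} give
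\[
\E[(1-\varphi_0)\varphi]=\E\Big[\ind_G\sum_sC(\x,s)v(s)\Big]=0.
\]
Thus $P(1-\varphi)^2$ and $\|\varphi-\varphi_0\|^2$ differ by a constant. Let $\mathcal V=\{J_W(W'-W):W'\in\mathcal E\}$. By \eqref{eq:osc} and \eqref{eq:der}, it satisfies the assumptions of Lemma~\ref{lem:ls} with $D=Kd$. We have just shown that $\bar\varphi$ is the $L_2$ projection of $\varphi_0$ onto $\mathcal V$.

Next we compare $\varphi_0$ with $\varphi^*=J_W(W^*-W)\in\mathcal V$. For $\x\in G$, put $\omega=\osc((W^*-W)\phi)$ and $\gamma=\lambda_s(W^*\phi)-\lambda_s(W\phi)$. By \eqref{eq:der}, $|\gamma|\le\omega\le1$ and $|\gamma-\varphi^*|\le\omega^2/4$. Also $\varphi_0=1-e^{-\gamma}$, so $|\varphi_0-\gamma|\le3\gamma^2/4$. Hence $|\varphi_0-\varphi^*|\le\omega^2\le4\xi\omega$. Since projection is nonexpansive, \eqref{eq:fisher} yields
\[
\|\bar\varphi-\varphi^*\|\le\|\varphi_0-\varphi^*\|\le\tfrac25\|W-W^*\|_*.
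\]
Finally, $\hat\varphi=J_W(W^+-W)$, so $\hat\varphi-\varphi^*=J_W(W^+-W^*)$. The claim follows from \eqref{eq:equiv}, Lemma~\ref{lem:ls}, and the triangle inequality.
\end{proof}

Apply Lemma~\ref{lem:step} in round $k$ with $N=2^k$ and $t=\ell+k_0-k$. The failure probabilities sum to at most $2e^{-\ell}$. Together with Lemma~\ref{lem:loc}, the total is at most $4e^{-\ell}=\delta$. Put $\Delta=W_{k_0+1}-W^*$. Since $\|W_0-W^*\|_*\le1$ and $2^{k_0}\ge n/8$,
\begin{equation}\label{eq:final}
\|\Delta\|_*\le2^{-k_0-1}+c\sum_{i=0}^{k_0}2^{-i/2}\sqrt{\frac{Kd+\ell+i}{2^{k_0}}}\le c\sqrt{\frac{Kd+\ell}n}.
\end{equation}

It remains to convert this to the stated distances. For $\x\in G$, let $h$ be $\Delta\phi(\x)$ minus its $\eta$-mean, and let $v_j=\eta_jh_j$. Then $|h_j|\le1$ and $\hat\eta_j\propto\eta_je^{h_j}$. We have $\sum_j\eta_j|e^{h_j}-1|\le2\|v\|_1$, and normalizing at most doubles this error. Hence $\|\hat\eta-\eta\|_1\le4\|v\|_1$. By Hoeffding's lemma, $\KL(\eta\|\hat\eta)=\log\sum_j\eta_je^{h_j}\le\osc(h)^2/8$. Outside $G$, the two errors are at most $2$ and $\log K$. By \eqref{eq:fisher},
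\[
\E_{\x}\|\hat\eta-\eta\|_1\le\frac{4\|\Delta\|_*}{\sqrt\kappa}+2P(\x\notin G),\qquad
\E_{\x}\KL(\eta\|\hat\eta)\le\frac{\|\Delta\|_*^2}{8\kappa\tau^2}+P(\x\notin G)\log K.
\]
Inequality \eqref{eq:final} and Lemma~\ref{lem:loc} complete the proof.

\subsection{Proof of Theorem~\ref{thm:main}}
Condition on $\hat\eta$ and let $\tilde R(f)=\E\hat R_{\hat\eta}(f)$. For $j\in s$,
\[
\eta(s)\,|r_j(\hat\eta,s)-r_j(\eta,s)|\le r_j(\hat\eta,s)\,|\eta(s)-\hat\eta(s)|+|\hat\eta_j-\eta_j|.
\]
The sum of the right side over $j\in s$ is at most $2\sum_{j\in s}|\hat\eta_j-\eta_j|$. By \eqref{eq:basic}, $\E\|r(\hat\eta,s)-r(\eta,s)\|_1\le2\E_{\x}\|\hat\eta-\eta\|_1$. Since $r(\eta,s)$ is the law of $y$ given $(\x,s)$ and the loss lies in $[0,M]$,
\[
\sup_f|\tilde R(f)-R(f)|\le M\,\E_{\x}\|\hat\eta-\eta\|_1.
\]

The rest follows the argument of \citet{wu2021}. The $i$-th summand of $\hat R_{\hat\eta}$ is a $\rho$-Lipschitz function $h_i$ of $f(\x_i)$ with values in $[0,M]$. For such functions and independent uniform signs, the inequality of \citet{maurer2016} states that
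\[
\E\sup_f\sum_i\sigma_ih_i(f(\x_i))\le\sqrt2\rho\,\E\sup_f\sum_{i,j}\sigma_{ij}f_j(\x_i).
\]
Symmetrization and McDiarmid's inequality then give $\sup_{f\in\F}|\hat R_{\hat\eta}(f)-\tilde R(f)|\le\varepsilon_{\rm or}(n,\delta)/2$ with probability at least $1-\delta$. Therefore $R(\hat f)-R(f^*)\le\varepsilon_{\rm or}(n,\delta)+2M\E_{\x}\|\hat\eta-\eta\|_1$, and Theorem~\ref{thm:post} applies.

\subsection{Proof of Theorem~\ref{thm:minimax}}
We use Assouad's method. Let $\x=\phi(\x)$ be uniform on the standard basis $\{e_1,\dots,e_d\}$. Put $k=\lfloor(K-1)/2\rfloor\ge K/4$ and $\epsilon=\sqrt{Kd/(12\kappa n)}\le1/2$. For $\sigma\in\{\pm1\}^{d\times k}$, set
\[
\eta_{2j-1}(e_i)=\frac{1+\epsilon\sigma_{ij}}K,\qquad\eta_{2j}(e_i)=\frac{1-\epsilon\sigma_{ij}}K\qquad(j\le k),
\]
and give each remaining label probability $1/K$. The centered logits are at most $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$ in absolute value, so $\|w_j^*\|_2\le3\epsilon\sqrt d\le B$. With probability $\kappa$, reveal $\{y\}$. Otherwise reveal whichever of $[K-1]$ and $\{K\}$ contains $y$. These problems are regular by Proposition~\ref{prop:ex}(i).

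Let each $\F_j$ consist of all $[-1,1]$-valued functions, so that $\mathfrak R_n(\F_j)\le\sqrt{d/n}$. After clipping the outputs to $[-1,1]$, let the loss be $M(1-f_j)/2$ for label $2j-1$ and $M(1+f_j)/2$ for label $2j$, where $j\le k$. Let it be $M/2$ for the remaining labels. Then $\rho=M/2$, and
\[
R(\hat f)-R(f^*)=\frac{M\epsilon k}K\,Y,\qquad Y=\frac1{dk}\sum_{i\le d,\,j\le k}\big(1-\sigma_{ij}\hat f_j(e_i)\big)\in[0,2].
\]
Flipping one sign changes only the probabilities of two singletons at one input. The divergence between the two sample laws is
\[
n\frac\kappa{Kd}\,2\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{6n\kappa\epsilon^2}{Kd}=\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\sigma$, this gives $\E[\sigma_{ij}\hat f_j(e_i)]\le1/2$, and hence $\E Y\ge1/2$. Since $Y\le2$, we obtain $P(Y\ge1/4)\ge1/7$, and the same holds for some fixed $\sigma$. On this event the estimation error is at least $M\epsilon/16$. The claim follows from $16\sqrt{12}<56$.

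\subsection{Proof of Theorem~\ref{thm:sq}}
\paragraph{The posterior.}
Let $\x$ be uniform on $\{\pm1\}^d$ and $\phi(\x)=\x/\sqrt d$. The family is indexed by injections $I:[k]\to[d]$, and we write $\bar x_i=x_{I(i)}$. Put $A=2^{k+1}+1$. The labels are the pairs $(u,\omega)\in\{\pm1\}^k\times[A]$, so $K=2^kA\le2^{3k}$.

Given $\x$, let $\omega$ be uniform and let each $u_i$ equal $\bar x_i$ with probability $3/4$, all independently. The logits are $\frac{\log3}2\langle u,\bar x\rangle$. Thus the rows of $W^*$ sum to zero and have norm at most $\sqrt{kd}\le B$, and every class probability is at least $4^{-k}/A\ge\tau$.

\paragraph{The generation model.}
Write $\chi_T(u)=\prod_{i\in T}u_i$. A \emph{question} is a triple $a=(T,\omega_0,\sigma)$ with $T\subseteq[k]$, $\omega_0\in[A]$, and $\sigma\in\{\pm1\}$. There are $2K$ questions. The answer to $a$ is
\[
h_a(u,\omega)=\begin{cases}\sigma\chi_T(u)&\text{if }\omega=\omega_0,\\ \chi_{[k]}(u)&\text{otherwise.}\end{cases}
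\]
Let $\beta_T=2^{-|T|-1}$ if $|T|\le k/2$, and $\beta_T=0$ otherwise. Given $\x$, draw $a$ independently of $y$ with probability
\[
\pi_a(\x)=\frac{1-\sigma\beta_T\chi_{[k]\setminus T}(\bar x)}{2K}\ge\frac1{4K}.
\]
These probabilities sum to one because the two values of $\sigma$ cancel. Reveal the set $s$ of labels with the same answer $o=h_a(y)$ as the true label. Both level sets of $h_a$ are nonempty. The model is proper, with $C(\x,s)$ equal to the sum of $\pi_a(\x)$ over the questions that have $s$ as a level set.

Suppose that $v$ sums to zero. The two level sets of $h_a$ have $v(s)=\pm\langle v,h_a\rangle/2$, and the reciprocals of their $q$-masses sum to at least $4$. Pairing the two values of $\sigma$ and using Parseval's identity, we get
\[
\sum_sC(\x,s)\frac{v(s)^2}{q(s)}\ge\frac1{4K}\sum_a\langle v,h_a\rangle^2\ge\frac1{2K}\sum_{T,\omega_0}\Big(\sum_uv_{u,\omega_0}\chi_T(u)\Big)^2=\frac{2^k\|v\|_2^2}{2K}\ge\frac{\|v\|_1^2}{K^2}.
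\]
Hence the model is $\kappa$-informative.

\paragraph{The observed law.}
The conditional mean of the answer is
\[
g_a(\x)=\E[h_a(y)\mid\x]=\frac2A\big(\chi_{[k]}(\bar x)+\sigma2^{-|T|-1}\chi_T(\bar x)\big).
\]
For $|T|\le k/2$, the choice of $\pi_a$ cancels the low-degree term:
\[
2K\pi_a(\x)g_a(\x)=\frac2A(1-\beta_T^2)\chi_{[k]}(\bar x).
\]
For $|T|>k/2$, the probability $\pi_a$ is constant and $g_a$ has no low-degree term. In both cases,
\begin{equation}\label{eq:obs}
P_I(a,o\mid\x)=\pi_a(\x)\frac{1+o\,g_a(\x)}2=\frac{1+D_{a,o}(\bar x)}{4K},
\end{equation}
where $D_{a,o}$ does not depend on $I$ and is a sum of two terms $\gamma\chi_{T'}$ with $|\gamma|\le1$ and $|T'|\ge k/2$.

\paragraph{The queries.}
We finish with the Fourier argument for parities \citep{kearns1998,blum1994}. Let $P_0$ make $\x$ and $(a,o)$ independent and uniform. Since $(a,o)$ determines $s$, a query is a function $\psi(\x,a,o)\in[-1,1]$.

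Choose $I$ uniformly at random. For each set $T'$ above, $I(T')$ is uniform among $\binom d{|T'|}\ge\binom d{k/2}\ge d^{k/4}$ sets. By Parseval's identity, the Fourier coefficient of $\psi(\cdot,a,o)$ at $I(T')$ has mean absolute value at most $d^{-k/8}$. By \eqref{eq:obs},
\[
\E_I|P_I\psi-P_0\psi|\le2d^{-k/8}.
\]
Fix the random bits of the algorithm and answer every query by $P_0\psi$. The queries and the output then do not depend on $I$. By Markov's inequality, all answers are valid for $P_I$ except with probability at most $2Qd^{-k/8}/\upsilon$.

Let $\F_1=\{\x\mapsto x_i:i\in[d]\}$ and $\F_j=\{0\}$ for $j>1$. Use the loss $(1-u_1f_1)/2$, with $f_1$ clipped to $[-1,1]$. Then $R(f)=\frac12-\frac14\E[f_1(\x)x_{I(1)}]$ and $R(f^*)=\frac14$. Success requires $\E[\hat f_1(\x)x_{I(1)}]\ge1/2$. By Parseval's identity, a fixed output satisfies this for at most four values of $I(1)$.

Consider the oracle that returns $P_0\psi$ whenever this is valid, and $P_I\psi$ otherwise. Against it, the success probability is at most $4/d+2Qd^{-k/8}/\upsilon$. Since this is at least $2/3$ and $d\ge36$, we conclude that $Q/\upsilon\ge d^{k/8}/4$.

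\subsection{Proof of Proposition~\ref{prop:trap}}
The gradient and Hessian of $\Phi$ at zero are expectations of functions of degree at most two in $\x$. Since $k/2\ge3$, equation \eqref{eq:obs} lets us compute them under $P_0$. There $\x$ is independent of $s$, $\E\phi=0$, and $\E\phi\phi^\top=I_d/d$. Hence the gradient vanishes.

Let $q$ be uniform and $r=r(q,s)$. The law of $s$ under $P_0$ is invariant under permutations of $\omega$ and sign changes of the coordinates of $u$, because each of these maps permutes the functions $h_a$ up to sign. These maps act transitively on the labels, so $\E r=q$. The Hessian is therefore
\[
\frac1d\,\E\big[\operatorname{diag}(q)-qq^\top-\operatorname{diag}(r)+rr^\top\big]\otimes I_d=\frac1d\,\E\big[(r-q)(r-q)^\top\big]\otimes I_d.
\]
If $v\ne0$ sums to zero, then $\langle v,r-q\rangle=v(s)/|s|$, which is nonzero with positive probability by informativeness. Thus the Hessian is positive definite on matrices whose rows sum to zero. Finally, the excess cross-entropy risk of $W=0$ is $\E\KL(\eta\|q)=k(\frac34\log\frac32+\frac14\log\frac12)>k/8$.

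\end{document}
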